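\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gC}{\mathfrak{g}_{\mathbb{C}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Charge-Balanced Controllability of Coupled Neuron Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one charge-balanced stimulus can steer a network of coupled phase-model neurons, sharing a phase response curve (PRC), between any two phase configurations. An evident obstruction is a synchrony pattern, that is, a grouping of the neurons into clusters that stay synchronized once they are. We prove that it is the only obstruction in two settings. With unbounded amplitude, its absence gives exact controllability in any prescribed time, without a weak-coupling assumption. This holds for theta neurons with arbitrary smooth synaptic currents, for Kuramoto networks with positive frequencies and a sinusoidal PRC, and for analytic networks with a generic sign-changing PRC whose suitably normalized phases advance through its zeros. With bounded amplitude, the same criterion holds for every smooth PRC of least period $2\pi$ when the detuning and the phase-difference coupling have small size $\ep$. Amplitude and power of order $\ep$ then suffice, and this order is optimal if the network has a linearly stable locked state. The bounded-amplitude construction extends to the asymptotic phases of weakly coupled state-space models. For Kuramoto coupling, the criterion is a graph test that runs in polynomial time.
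\end{abstract}

\section{Introduction}
\label{sec:intro}
An electrode used for deep brain stimulation delivers one current to many neurons. These neurons interact, and in the conditions being treated the interaction is often strong enough to synchronize them. The current should have low power, and it must carry no net charge if tissue and electrode are to be preserved \cite{Merrill05}. Before such a stimulus can be optimized, one needs to know which arrangements of the phases it can produce at all.

For a single phase-model neuron, minimum-power stimuli were found in \cite{Moehlis06}, and charge balance was imposed in \cite{Danzl10,DL11}. Dasanayake and Li \cite{DL11} treated both unbounded and bounded amplitude and tested their controls on the Hodgkin-Huxley equations. They closed by proposing to study the controllability of coupled neurons, and of the Kuramoto model in particular. Li, Dasanayake, and Ruths \cite{LDR13} proved controllability for \emph{uncoupled} theta, SNIPER, and sinusoidal neurons with distinct frequencies. Their argument needs the free motion to be recurrent, which fails as soon as coupling creates an attracting locked state. Later work designed common inputs for particular tasks, such as desynchronization \cite{Nabi13,Wilson14} and phase-selective entrainment \cite{Zlotnik16}. Charge-balanced controllability has also been studied for linear systems \cite{Ruan26}.

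One obstruction is well known. The wiring may force certain clusters to remain synchronized \cite{Stewart03,Schaub16}, and a common input cannot then split them. Obstructions of this kind were identified for linear consensus networks in \cite{Rahmani09} and explored numerically for small neuronal motifs in \cite{Whalen15}. In the linear theory their absence is not sufficient for controllability \cite{Rahmani09,Aguilar15}. We know of no earlier necessary and sufficient condition for global controllability of coupled phase networks by one common input.

In this article we show that the absence of such clusters is sufficient for broad classes of neuron networks, even when the neurons are identical and differ only in how they are wired. Theorem \ref{thm:strong} proves this with unbounded amplitude and no weak-coupling assumption, for theta networks and for generic sign-changing PRCs under the conditions of Section \ref{sec:unbounded}. Theorem \ref{thm:maps} shows that coupling can even add control authority. For theta networks and PRCs with two zeros, under the same conditions, a strongly connected network without such clusters can approximate every diffeomorphism of its state space that is isotopic to the identity. An uncoupled ensemble cannot. Theorem \ref{thm:weak} treats weak phase-difference coupling and any smooth PRC of least period $2\pi$, with amplitude and power proportional to the coupling. Theorem \ref{thm:full} carries this over to state-space models.

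The framework of the proofs is the Lie saturation method of Jurdjevic and Kupka \cite{Jurdjevic97}. Speeding up a drift by conjugating it with a dilation is an idea used in quantum control \cite{Beauchard25}. The role of M\"obius maps in commonly forced oscillators is explained in \cite{Marvel09}, and averaging under strong high-frequency forcing appears in \cite{Pyragas15}. We add two mechanisms. A train of large biphasic pulses makes a coupled network move like a fast uncoupled one (Lemma \ref{lem:decouple}). Compressing each cluster, pausing, and expanding it again turns a difference in the inputs received by two neurons into a new control direction (Lemma \ref{lem:amplify}).

Section \ref{sec:main} formulates the problem and proves the criterion, first without and then with an amplitude bound. Section \ref{sec:example} applies it to Kuramoto, theta, and conductance-based networks. Section \ref{sec:discussion} discusses what remains open. Two longer proofs are given in the appendices.

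\section{Charge-balanced control of coupled neurons}
\label{sec:main}
Let $\T=\R/2\pi\mathbb{Z}$, and use the maximum distance on $\T^N$. We consider the network
\begin{equation}
\label{eq:net}
\dot\theta_j=F_j(\theta)+Z(\theta_j)I(t),\qquad j=1,\ldots,N,
\end{equation}
where the vector field $F$ on $\T^N$ and the PRC $Z$ are smooth. The usual examples are Kuramoto-type and synaptic coupling,
\begin{align}
F_j(\theta)&=\omega_j+\sum_{l}a_{jl}H(\theta_l-\theta_j),\label{eq:kur}\\
F_j(\theta)&=\omega_j+Z(\theta_j)S_j(\theta).\label{eq:syn}
\end{align}
The network version of the problem in \cite{DL11} is
\begin{align*}
\min_{I}\quad&\int_0^T I(t)^2dt,\\
{\rm s.t.}\quad&\eqref{eq:net},\quad \theta(0)=\theta^0,\quad\theta(T)=\theta^1,\tag{P}\\
&\int_0^TI(t)\,dt=0,\quad |I(t)|\leq M.
\end{align*}
The endpoints lie in $\T^N$, so the number of spikes along the way is free. We call the network \emph{controllable} if any state can be steered to any other by some input in some time.

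For a partition $\PP$ of $\{1,\ldots,N\}$, let $\Delta_\PP$ be the subtorus on which $\theta_j=\theta_l$ whenever $j$ and $l$ are in the same class.

\begin{dfn}
A partition $\PP$ is a \emph{synchrony pattern} of $F$ if some class has at least two elements, and $F_j=F_l$ on $\Delta_\PP$ whenever $j$ and $l$ are in the same class.
\end{dfn}

If $\PP$ is a synchrony pattern, both vector fields in \eqref{eq:net} are tangent to the proper subtorus $\Delta_\PP$. No input leads out of it, so \emph{a network with a synchrony pattern is not controllable}. The rest of this section concerns the converse.

\subsection{Amplifying Differences Between Neurons}
\label{sec:amplify}
The following applies to any smooth control-affine system on $\T^N$ with drift $F$. Inputs are piecewise constant, and $\Phi_I$ is the diffeomorphism from initial to final states under the input $I$. We fix a class of \emph{admissible} inputs that contains the zero inputs and is closed under concatenation. For \eqref{eq:net}, admissible means charge-balanced. A \emph{family} of inputs has a fixed number of pieces, whose lengths and values depend continuously on a parameter $p$ in a compact set.

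We observe the phases through a \emph{chart} $\varphi:\T\to\T$, of one of two kinds. Either $\varphi$ is an increasing $C^1$ diffeomorphism, and we put $O=\T$. Or $\varphi$ is Lipschitz, maps an open arc $O$ by an increasing $C^1$ diffeomorphism onto the circle minus a point, and sends $\T\setminus O$ to that point. We apply $\varphi$ to each coordinate and write $x=\varphi(\theta)$ and $\partial_j=\partial/\partial x_j$.

A continuous family of maps $\Psi_p:\T^N\to\T^N$ is \emph{realizable in time $T$} if, for every $\delta>0$, there is a family of admissible inputs $I_p$ of duration at most $T+\delta$ with
\[
|\varphi(\Phi_{I_p}(\theta))-\Psi_p(\varphi(\theta))|\leq\delta\quad\text{for all }\theta\text{ and }p.
\]
By uniform continuity, realizable families can be composed, and their times add. A uniform limit of families realizable in times $T_n$ is realizable in time $\liminf T_n$.

The \emph{cost} $c(Y)$ of a Lipschitz vector field $Y$ is the least $c\in[0,\infty]$ such that its flow $(e^{pY})_{0\leq p\leq R}$ is realizable in time $cR$ for every $R>0$. Put
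\[
\g=\{Y:\ c(Y)=c(-Y)=0\},\qquad\gC=\g+\ii\g.
\]
For a diffeomorphism $G$, let $G^*Y=(DG)^{-1}\,Y\circ G$. Its flow is $G^{-1}e^{pY}G$.

\begin{lem}
\label{lem:rules}
\begin{enumerate}
\item[(i)] The cost is positively homogeneous and subadditive. If $Y_n\to Y$ uniformly and $Y$ is Lipschitz, then $c(Y)\leq\liminf c(Y_n)$.
\item[(ii)] The set $\g$ is a vector space. It contains the Lie bracket of any two of its smooth elements, and every constant field of cost zero.
\item[(iii)] If $G$ is a composition of flows of smooth elements of $\g$, then $c(G^*Y)=c(Y)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
For (i), use the product formula $(e^{pY/n}e^{pY'/n})^n\to e^{p(Y+Y')}$, and Gronwall's inequality with the Lipschitz constant of the limit field. For brackets, use the commutator formula, whose factors are flows for the times $\pm\sqrt{p/n}$. Both formulas converge uniformly on $[0,R]\times\T^N$. If $Y$ is constant, there are $R_n\to\infty$ with $e^{R_nY}\to{\rm id}$, and hence $e^{(R_n-p)Y}\to e^{-pY}$. This gives (ii). Part (iii) follows by composition.
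\end{IEEEproof}

For a set $C$ of neurons, let $E_C=\sum_{j\in C}e^{\ii x_j}\partial_j$. Call a partition \emph{resolved} if $E_C\in\gC$ for each of its classes. Since $[E_C,\overline{E_C}]=-2\ii\sum_{j\in C}\partial_j$, each class of a resolved partition can be rotated and compressed independently of the others.

\begin{lem}
\label{lem:amplify}
Let $\PP$ be resolved and let $a\in\Delta_\PP\cap O^N$. Split each class of $\PP$ according to the values of $F_j(a)$. The resulting partition is resolved.
\end{lem}

\begin{IEEEproof}
Put $v_j=\varphi'(a_j)F_j(a)$. We first show that the constant field $v$ has cost zero.

For $0<\lambda<1$, let $m_\lambda$ be the circle map with $\tan(m_\lambda(y)/2)=\lambda\tan(y/2)$. It is the flow of $\sin y\,\partial_y$ for time $\log\lambda$. As $\lambda\to0$ it tends to $0$, uniformly away from $y=\pi$, and
\begin{equation}
\label{eq:mob}
\frac{\lambda}{m_\lambda'(y)}=\cos^2\frac y2+\lambda^2\sin^2\frac y2\leq1.
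\end{equation}
For $b\in\T$ define $G_b(x)_j=\varphi(a_j)+m_\lambda(x_j-b)$. Because $a$ is constant on classes, $G_b$ and $G_b^{-1}$ are realizable in time zero.

A \emph{step} consists of realizing $G_b$, pausing with zero input for time $\lambda h$, and realizing $G_b^{-1}$. Let $\tilde v$ be the mean velocity of $x$ during the pause, so that $|\tilde v|\leq{\rm Lip}(\varphi)\max|F|$. If the two maps are realized with error $\delta$, the step changes $x_j$ by
\begin{equation}
\label{eq:step}
h\,\frac{\lambda}{m_\lambda'(x_j-b)}\,\tilde v_j+O_\lambda(h^2+\delta).
\end{equation}
Fix $n\geq2$. A \emph{cycle} consists of the $n$ steps with $b=2\pi k/n$, $k=1,\ldots,n$. At the start of a cycle, at most $N$ of these $b$ have $|x_l-b-\pi|<\pi/n$ for some $l$. If $h$ and $\delta$ are small, the remaining $b$ satisfy $|x_l-b-\pi|\geq\pi/(2n)$ for all $l$ at the start of every step of the cycle.

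For these remaining $b$, the point $G_b(x)$ is close to $\varphi(a)$ when $\lambda$ is small. Near $\varphi(a)$, the free velocity of $x$ is a continuous function of $x$. We may therefore choose $\lambda\leq1/n$ so that $|\tilde v-v|\leq1/n$ in these steps, for all small $h$ and $\delta$. Now sum \eqref{eq:step}, using \eqref{eq:mob} and $\sum_b\cos^2((x_j-b)/2)=n/2$. From every initial state, one cycle changes $x$ by
\[
\frac{nh}2\big(v+O(1/n)\big)+O_{n,\lambda}(h^2+\delta),
\]
where the first error constant is independent of $n$ and $\lambda$.

Perform $r$ cycles with $h=2p/(nr)$, where $0\leq p\leq R$. Take $r$ large and then $\delta$ small. The total displacement is $pv+O(R/n)$, and the pauses last at most $2\lambda R$ in all. Only the lengths of the pauses depend on $p$, so the inputs form a family. Letting $n\to\infty$ gives $c(v)=0$, and hence $v\in\g$.

Bracketing with $v$ multiplies the $j$th term of $E_C$ by $\ii v_j$. A suitable polynomial in this operation therefore sends $E_C$ to $E_{C'}$, for any level set $C'$ of $v$ in $C$. The factor $\varphi'(a_j)$ is positive and constant on $C$, so these are the level sets of $F_j(a)$.
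\end{IEEEproof}

\begin{prop}
\label{prop:core}
Suppose that some partition is resolved, that $F$ has no synchrony pattern, and that either $O=\T$ or $F$ is real-analytic. Then the partition into single neurons is resolved. For every small $\delta>0$ there is a family of admissible inputs $I_p$, $p\in[0,9]^N$, of duration exactly $\delta$, such that
\begin{equation}
\label{eq:half}
|\varphi(\Phi_{I_p}(\theta))-\varphi(\theta)-p|\leq\tfrac12\quad\text{for all }\theta\text{ and }p.
\end{equation}
\end{prop}

\begin{IEEEproof}
Let $\PP$ be resolved and have a class with at least two elements. It is not a synchrony pattern, so $F_j(a)\neq F_l(a)$ for some $a\in\Delta_\PP$ and some $j,l$ in one class. If $F$ is analytic, we can choose $a$ in the nonempty open subset $\Delta_\PP\cap O^N$ of $\Delta_\PP$. Lemma \ref{lem:amplify} then gives a strictly finer resolved partition. After at most $N-1$ refinements, every $\partial_j$ lies in $\g$. The translations $x\mapsto x+p$ are thus realizable in time zero. Extending the inputs by zero to duration $\delta$ adds an error $O(\delta)$.
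\end{IEEEproof}

Exact steering will come from the following consequence of Brouwer's theorem:
\begin{equation}
\label{eq:brouwer}
\text{a continuous map $[0,9]^N\to\T^N$ within distance $1$ of $p\mapsto x+p$ is onto.}
\end{equation}
Indeed, write the map as $x+p+e(p)$, with $e$ continuous and $|e|\leq1$. Write the target as $x+d$ with $d\in[1,1+2\pi]^N$. Then $p\mapsto d-e(p)$ maps the cube into itself, and any fixed point is sent to the target.

\subsection{Charge-Balanced Controllability with Unconstrained Amplitude}
\label{sec:unbounded}
Let $g_q$ be the flow of $Z$ for time $q$, applied to every neuron. A short rectangular pulse of charge $q$ approximates $g_q$. A pulse, a pause, and the opposite pulse together carry no charge and approximate $g_{-q}e^{pF}g_q$. In the identity chart we therefore have
\begin{equation}
\label{eq:Fq}
c(F^q)\leq1,\qquad\text{where}\quad F^q_j(\theta)=(g_q^*F)_j(\theta)=\frac{F_j(g_q\theta)}{g_q'(\theta_j)}.
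\end{equation}

Suppose that $Z$ has zeros and that they are all simple. Each arc between consecutive zeros then has an end $a_+$ with $Z'(a_+)=-\kappa_+<0$ and an end $a_-$ with $Z'(a_-)=\kappa_->0$. Call an arc \emph{slowest} if it maximizes $\ell=1/\kappa_++1/\kappa_-$. From now on $a_\pm$, $\kappa_\pm$, and $\ell$ refer to a slowest arc. We consider three classes of networks.
\begin{enumerate}
\item[(A)] $Z(\theta_j)=1-\cos\theta_j$ and $F_j=1+\cos\theta_j+(1-\cos\theta_j)S_j(\theta)$, with arbitrary smooth $S_j$.
\item[(B)] $Z$ has exactly two zeros, both simple, and every $F_j$ is positive at the $2^N$ states where $Z(\theta_1)=\cdots=Z(\theta_N)=0$.
\item[(C)] $Z$ has more than two zeros, all simple, and a unique slowest arc. The field $F$ is real-analytic, and $F_j(\theta)>0$ whenever $Z(\theta_j)=0$.
\end{enumerate}
In classes (B) and (C) we also require the normalization
\begin{equation}
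\label{eq:norm}
F_j(a_+\one)=F_j(a_-\one)=:\Omega_j,\qquad\one=(1,\ldots,1).
\end{equation}
It is automatic for \eqref{eq:kur} and \eqref{eq:syn}. In general it is achieved by a change of phases $\theta_j\mapsto g_{q_j}(\theta_j)$. This preserves $Z$, multiplies $F_j(a_\pm\one)$ by $e^{\mp\kappa_\pm q_j}$, and preserves analyticity if $Z$ is analytic. The PRCs allowed in (B) or (C) are open and dense among smooth PRCs that change sign.

\begin{thm}
\label{thm:strong}
For a network of class (A), (B), or (C), the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ has no synchrony pattern.
\item[(ii)] The network is controllable.
\item[(iii)] For all $\theta^0,\theta^1\in\T^N$ and all $T>0$, some piecewise constant charge-balanced stimulus steers $\theta^0$ to $\theta^1$ in time exactly $T$.
\end{enumerate}
In that case problem (P) with $M=\infty$ has a minimizer for all $\theta^0$, $\theta^1$, and $T$.
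\end{thm}

The next lemma removes the coupling in classes (B) and (C). It is proved in Appendix \ref{appd:decouple}.

\begin{lem}
\label{lem:decouple}
For a network of class (B) or (C), there is a chart $\varphi$ with the following properties.
\begin{enumerate}
\item[(i)] The constant field $\Omega=\sum_j\Omega_j\partial_j$ lies in $\g$.
\item[(ii)] $\varphi\circ g_q=e^{q\tilde Z}\circ\varphi$ for a Lipschitz field $\tilde Z$ on $\T$ whose first Fourier coefficient is nonzero.
\item[(iii)] In class (B), $\varphi$ is a diffeomorphism with Lipschitz derivative.
\end{enumerate}
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:strong}]
We already know that (iii) implies (ii) and that (ii) implies (i). Assume (i). We first find a resolved partition.

\emph{Class (A).} Use the identity chart. With $V_j=-\cot(\theta_j/2)$, the network reads $\dot V_j=V_j^2+S_j+I$. Let $Y_n=\sum_jV_j^n\partial_{V_j}$. In the phase variables, $Y_0$, $Y_1$, and $Y_2$ have the components $1-\cos\theta_j$, $-\sin\theta_j$, and $1+\cos\theta_j$. We have
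\[
F^q=Y_2+2qY_1+q^2Y_0+\sum_jS_j(g_q\theta)\,\partial_{V_j},
\]
and the last sum is bounded on $\T^N$, uniformly in $q$. Thus $q^{-2}F^q\to Y_0$, and $c(Y_0)=0$ by \eqref{eq:Fq}.

To reverse $Y_0$ without net charge, follow $\frac12(F^q+F^{-q})$ for the time $\pi/q-p/q^2$, with $q$ large. Setting $V_j=q\tan\chi_j$ gives $\dot\chi_j=q+O(1/q)$. Hence $\chi_j$ advances by $\pi-p/q+O(q^{-2})$. Since $|d\theta_j/d\chi_j|\leq2q$, the resulting map is within $O(1/q)$ of $e^{-p(Y_0+q^{-2}Y_2)}$, and it is realizable in time $\pi/q$. Therefore $Y_0\in\g$.

Next, $|q|^{-1}F^q-|q|Y_0$ has cost at most $1/|q|$ and tends to $\pm2Y_1$ as $q\to\pm\infty$. So $Y_1\in\g$. The flow of $Y_1$ contains the dilations $G:V\mapsto\rho V$, and $\rho^{-1}G^*F\to Y_2$ as $\rho\to\infty$. So $c(Y_2)=0$. The field $Y_0+Y_2=2\sum_j\partial_j$ is constant and has cost zero, so it lies in $\g$. It follows that the partition with a single class is resolved.

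\emph{Classes (B) and (C).} Use the chart of Lemma \ref{lem:decouple}, and let $\tilde Z$ act on every coordinate. In the product $e^{-r\Omega}e^{h\tilde Z}e^{r\Omega}e^{-h\tilde Z}$, the two pulses have opposite charges. This product is therefore realizable in time zero. Taking its $n$th power with $h=\pm p/n$ shows that
\[
\sum_j\big[\tilde Z(x_j+\Omega_jr)-\tilde Z(x_j)\big]\partial_j\in\g\quad\text{for all }r\in\R.
\]
Multiply by $e^{-\ii\mu r}$ with $\mu>0$, and average over a long interval of $r$. The averages converge uniformly, as one sees by approximating $\tilde Z$ by trigonometric polynomials. With $z_k$ the Fourier coefficients of $\tilde Z$, we obtain
\begin{equation}
\label{eq:bohr}
\sum_{j:\ \mu/\Omega_j\in\mathbb{Z}}z_{\mu/\Omega_j}\,e^{\ii\mu x_j/\Omega_j}\partial_j\in\gC.
\end{equation}
Partition the neurons by the value of $\Omega_j>0$, and treat the classes in increasing order. If $\mu$ is the value on the class $C$, then \eqref{eq:bohr} is $z_1E_C$ plus terms on earlier classes $D$. By induction, $\sum_{j\in D}\partial_j\in\g$. Bracketing with this field isolates the term on $D$, which can then be subtracted. Since $z_1\neq0$, we get $E_C\in\gC$. This partition is therefore resolved.

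\emph{Exact steering.} Proposition \ref{prop:core} now applies in all three classes. Take $\delta<T/2$. By \eqref{eq:half}, we can choose $p'$ so that $y=\Phi_{I_{p'}}^{-1}(\theta^1)$ lies in $O^N$. It suffices to keep every coordinate of $\varphi(\theta^1)-p'$ at distance at least $1$ from the exceptional point of the chart, if there is one.

Let the network run freely from $\theta^0$ for time $T-2\delta$, reaching a state $\theta$. By \eqref{eq:half} and \eqref{eq:brouwer}, $\varphi(\Phi_{I_p}(\theta))=\varphi(y)$ for some $p$. Since $y\in O^N$, this means $\Phi_{I_p}(\theta)=y$. Applying $I_p$ and then $I_{p'}$ proves (iii).

Finally, a minimizing sequence for (P) has a subsequence that converges weakly in $L^2$. The system is affine in $I$, so the trajectories converge uniformly. The limit is feasible and, by lower semicontinuity of the norm, optimal.
\end{IEEEproof}

\begin{rmk}
\label{rmk:sharp}
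Theorem \ref{thm:strong} fails for PRCs without zeros. Let $Z>0$, and take two neurons with the coupling \eqref{eq:kur}, $H=\sin$, $\omega_1\neq\omega_2$, and $a_{12}=a_{21}=K$. There is no synchrony pattern. However, $d=\int_{\theta_1}^{\theta_2}d\vartheta/Z(\vartheta)$ satisfies $\dot d=F_2/Z(\theta_2)-F_1/Z(\theta_1)$ for every input. For small $\delta$ and large $K$, no trajectory leaves the set $|d|\leq\delta$. A sign condition at the zeros is needed as well: for $\dot\theta=\cos\theta+I\sin\theta$, no trajectory leaves $[0,\pi]$.
\end{rmk}

One may also ask a single stimulus to act in a prescribed way on all initial states at once. The \emph{coupling graph} has an edge from $l$ to $j\neq l$ if $F_j$ depends on $\theta_l$.

\begin{thm}
\label{thm:maps}
For a network of class (A) or (B) with $N\geq2$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ has no synchrony pattern, and its coupling graph is strongly connected.
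\item[(ii)] Every diffeomorphism of $\T^N$ that is smoothly isotopic to the identity is a uniform limit of maps $\Phi_I$, with $I$ charge-balanced and of duration tending to zero.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{appd:maps}. Under (i), one waveform can send any finite list of distinct initial states arbitrarily close to any list of targets.

\subsection{Charge-Balanced Controllability with Constrained Amplitude}
\label{sec:bounded}
A phase model describes an actual oscillator only when both forcing and coupling are weak. We therefore turn to
\begin{equation}
\label{eq:weak}
\dot\theta_j=\omega+\ep F_j(\theta)+Z(\theta_j)I(t),\qquad F(\theta+s\one)=F(\theta)\ \text{ for all }s,
\end{equation}
with $\omega>0$ and natural period $T_0=2\pi/\omega$. Here $F$ contains both the detuning and the coupling. Their ratio is arbitrary, so the network may be firmly locked.

\begin{thm}
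\label{thm:weak}
Let $Z$ be smooth with least period $2\pi$.
\begin{enumerate}
\item[(i)] If $F$ has a synchrony pattern, then \eqref{eq:weak} is not controllable for any $\ep$.
\item[(ii)] Otherwise there are $C,\ep_0>0$ such that, for $0<\ep<\ep_0$, any state can be steered exactly to any other in time at most $1/\ep$. The stimulus lasts a whole number of natural periods, has zero charge in each of them, and satisfies
\[
|I|\leq C\ep,\qquad\int I^2dt\leq C^2\ep.
\]
\item[(iii)] Suppose that $N\geq2$ and that the phase differences under $\dot\theta=F(\theta)$ have a linearly stable equilibrium. Then there are $c_0>0$ and two states such that, for all $\ep>0$, every stimulus steering the first to the second has $\sup|I|\geq c_0\ep$ and $\int I^2dt\geq c_0\ep$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Part (i) was shown at the start of this section.

For (ii), let $\hat Z_k$ be the Fourier coefficients of $Z$. Since the least period is $2\pi$, there is a finite set $\mathcal K$ of positive integers, with greatest common divisor $1$, on which $\hat Z_k\neq0$. Consider the auxiliary system
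\begin{equation}
\label{eq:avg}
x_j'=F_j(x)+{\rm Re}\sum_{k\in\mathcal K}u_k\hat Z_ke^{\ii kx_j},\qquad u_k\in\mathbb{C},
\end{equation}
in the identity chart, with all piecewise constant inputs admissible. Short strong inputs show that $E^{(k)}=\sum_je^{\ii kx_j}\partial_j$ lies in $\gC$ for $\pm k\in\mathcal K$. Moreover,
\[
[E^{(k)},E^{(-l)}]=-\ii(k+l)E^{(k-l)}.
\]
Euclid's algorithm gives $E^{(1)}\in\gC$, so the partition with a single class is resolved. Proposition \ref{prop:core} provides a family $u^p$ of some duration $\delta\leq1$ that satisfies \eqref{eq:half} for \eqref{eq:avg}. This family is uniformly bounded and does not depend on $\ep$.

Let $\bar u_{k,n}$ be the mean of $u^p_k$ over $[n\ep T_0,(n+1)\ep T_0]$. For $0\leq n<\lfloor\delta/(\ep T_0)\rfloor$, apply to \eqref{eq:weak} the stimulus
\begin{equation}
\label{eq:stim}
I(t)=\ep\,{\rm Re}\sum_{k\in\mathcal K}\bar u_{k,n}e^{-\ii k\omega t},\qquad nT_0\leq t<(n+1)T_0.
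\end{equation}
It has zero charge in each period, amplitude at most $C\ep$, and duration at most $1/\ep$. During one period, $x_j=\theta_j-\omega t$ changes by
\begin{equation}
\label{eq:incr}
\ep T_0\Big(F_j(x)+{\rm Re}\sum_{k\in\mathcal K}\bar u_{k,n}\hat Z_ke^{\ii kx_j}\Big)+O(\ep^2).
\end{equation}
The same expression gives the change of a solution of \eqref{eq:avg} over the corresponding interval of length $\ep T_0$. By the discrete Gronwall inequality, the two final states differ by $O(\ep)$, uniformly in $p$ and $\theta^0$. At whole periods, $x=\theta$ in $\T^N$. For small $\ep$, the final state of \eqref{eq:weak} is thus a continuous function of $p$ within distance $1$ of $\theta^0+p$. By \eqref{eq:brouwer}, it takes every value.

For (iii), let $\psi$ be the deviation of the phase differences from the equilibrium. Then $\dot\psi=\ep(A\psi+O(|\psi|^2))+O(|I|)$ with $A$ Hurwitz. A quadratic Lyapunov function $L$ for $A$ satisfies
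\[
\dot L\leq-c_1\ep L+c_2I^2/\ep
\]
on a small ellipsoid $L\leq r$, with positive constants independent of $\ep$. To go from $L=0$ to a state outside the ellipsoid, one needs $\int I^2dt\geq r\ep/c_2$ and $\sup I^2\geq c_1r\ep^2/c_2$.
\end{IEEEproof}

\section{Examples}
\label{sec:example}
We now express the criterion in terms of the wiring of several standard models. For a set $D$ of neurons, write $a_{jD}=\sum_{l\in D}a_{jl}$. The weights may be directed and of either sign.

\subsection{Kuramoto Networks}
Let $F$ be given by \eqref{eq:kur} with $H$ nonconstant, and put $\Omega_j=\omega_j+H(0)\sum_la_{jl}$. On $\Delta_\PP$, let $\vartheta_D$ be the phase of the class $D$. For $j$ in the class $C$,
\[
F_j=\Omega_j+\sum_{D\neq C}a_{jD}\big(H(\vartheta_D-\vartheta_C)-H(0)\big).
\]
The $\vartheta_D$ vary independently. Hence a partition other than the one into single neurons is a synchrony pattern exactly when
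\begin{equation}
\label{eq:eep}
\Omega_j=\Omega_l\quad\text{and}\quad a_{jD}=a_{lD}\qquad\text{for all classes }C\neq D\text{ and all }j,l\in C.
\end{equation}
These are the external equitable partitions \cite{Schaub16} that respect the frequencies.

The condition is decided by the usual refinement procedure. Start from the partition by the values of $\Omega_j$. Split each class according to the numbers $a_{jD}$, where $D$ ranges over the other classes, and repeat until nothing changes. There are at most $N$ rounds, each of polynomial cost. The final partition satisfies \eqref{eq:eep}. By induction on the rounds, every partition that satisfies \eqref{eq:eep} refines it. Thus there is no synchrony pattern exactly when the procedure ends in single neurons.

For $H=\sin$ and $Z=z_d\sin$, we have $F_j=\omega_j$ on $\{0,\pi\}^N$. The network is therefore of class (B) whenever the frequencies are positive, however large the weights.

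\begin{cor}
Let $\omega_j>0$, $a_{jl}\in\R$, and $z_d\neq0$. The network
\[
\dot\theta_j=\omega_j+\sum_la_{jl}\sin(\theta_l-\theta_j)+z_d\sin\theta_j\,I(t)
\]
is controllable if and only if the refinement procedure ends in single neurons. It is then controllable in any prescribed time by charge-balanced stimuli of unconstrained amplitude.
\end{cor}

Distinct frequencies are sufficient on every graph, but much less is needed. Consider a chain with nonzero nearest-neighbor weights, in which the first neuron is detuned and all others are identical. The procedure separates the second neuron, then the third, and so on. One detuned neuron thus makes the whole chain controllable. By Theorem \ref{thm:weak}, the same procedure decides controllability at weak coupling for every smooth PRC of least period $2\pi$.

\subsection{Theta Neuron Networks}
Take class (A) with $S_j=\eta_j+\sum_la_{jl}s(\theta_l)$. Here $\eta_j\in\R$ is the baseline current, and $s$ is any smooth nonconstant synaptic pulse. Varying the phases of the classes shows that a partition other than the one into single neurons is a synchrony pattern exactly when
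\[
\eta_j=\eta_l\quad\text{and}\quad a_{jD}=a_{lD}\qquad\text{for all classes }C,D\text{ and all }j,l\in C.
\]
This is an equitable partition that respects the baseline currents. The neurons need not fire on their own.

Babai, Erd\H{o}s, and Selkow \cite{Babai80} showed that, for a fraction tending to $1$ of the simple graphs on $N$ labeled vertices, refinement by degrees and neighborhoods distinguishes all vertices. Such graphs have no equitable partition except the one into single vertices. Almost all graphs are also connected. This gives the following.

\begin{cor}
Couple $N$ identical theta neurons along the edges of a uniformly random simple graph, with a common weight. With probability tending to $1$ as $N\to\infty$, statement (iii) of Theorem \ref{thm:strong} and statement (ii) of Theorem \ref{thm:maps} hold for every baseline current and every nonzero weight.
\end{cor}

Without coupling, two identical neurons in the same state could never be separated. Here the controllability is due entirely to the network.

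\subsection{Conductance-Based Networks}
Weakly coupled neurons of Morris-Lecar or Hodgkin-Huxley type have the form
\begin{equation}
\label{eq:full}
\dot\xi_j=f(\xi_j)+\ep h_j(\xi_1,\ldots,\xi_N)+b\,I(t),\qquad\xi_j\in\R^n,
\end{equation}
with $f$ and $h_j$ smooth and $b\in\R^n$. Assume that $f$ has a hyperbolic attracting periodic orbit, parametrized by phase as $\gamma(\vartheta)$. Its basin carries a smooth asymptotic phase $\Theta$, with $\nabla\Theta\cdot f=\omega$ and $\Theta(\gamma(\vartheta))=\vartheta$ \cite{Guckenheimer75}. The PRC and the averaged coupling \cite{Hoppensteadt97} are
\begin{align*}
Z(\vartheta)&=\nabla\Theta(\gamma(\vartheta))\cdot b,\\
F_j(\theta)&=\frac1{2\pi}\int_0^{2\pi}\nabla\Theta(\gamma(\theta_j+s))\cdot h_j\big(\gamma(\theta_1+s),\ldots,\gamma(\theta_N+s)\big)\,ds.
\end{align*}

\begin{thm}
\label{thm:full}
Suppose that $Z$ has least period $2\pi$ and that $F$ has no synchrony pattern. Let $K$ be a compact subset of the basin. There are $C,\ep_0>0$ such that, for $0<\ep<\ep_0$, every initial state in $K^N$, and every $\theta^1\in\T^N$, some stimulus as in Theorem \ref{thm:weak}(ii) steers \eqref{eq:full} to a state with
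\[
\Theta(\xi_j)=\theta^1_j\quad\text{and}\quad|\xi_j-\gamma(\theta_j^1)|\leq C\ep\qquad\text{for all }j.
\]
\end{thm}

\begin{IEEEproof}
Apply the stimuli \eqref{eq:stim}. Each neuron is then perturbed by $O(\ep)$. Exponential stability of the orbit gives $|\xi_j-\gamma(\Theta(\xi_j))|=O(e^{-\beta t}+\ep)$ for some $\beta>0$, uniformly over $K^N$ and $p$. Hence $x_j=\Theta(\xi_j)-\omega t$ obeys \eqref{eq:incr}, with an additional error $O(\ep e^{-\beta nT_0})$ in the $n$th period. These additional errors sum to $O(\ep)$. The final phases depend continuously on $p$, so \eqref{eq:brouwer} applies as before. The duration is of order $1/\ep$, which gives the last estimate.
\end{IEEEproof}

For gap junctions the condition is also necessary, apart from degenerate cases. Let $V$ be the voltage coordinate, and take $h_j=b\,[\eta_j+\sum_la_{jl}(V(\xi_l)-V(\xi_j))]$. Then $F$ has the form \eqref{eq:kur}, with $\omega_j=\eta_j\hat Z_0$ and $H(0)=0$. If $\hat Z_0\neq0$ and $H\not\equiv0$, any synchrony pattern satisfies \eqref{eq:eep} and has equal $\eta_j$ within classes. The set where $\xi_j=\xi_l$ within classes is then invariant for \eqref{eq:full} itself, under every stimulus.

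\section{Discussion}
\label{sec:discussion}
We have shown that synchrony patterns are the only obstruction to controlling coupled neurons with one charge-balanced stimulus in two settings. The first is that of classes (A), (B), and (C) with unbounded amplitude. The second is weak phase-difference coupling with any smooth PRC of least period $2\pi$. This answers the controllability question raised in \cite{DL11} for these networks. In the second setting, and in the presence of a linearly stable locked state, the least amplitude and the least power that suffice for all transfers are both of the order of the coupling.

Theorems \ref{thm:strong} and \ref{thm:maps} use large pulses and are statements about the phase model. Theorems \ref{thm:weak} and \ref{thm:full} are the ones that apply to the underlying oscillators. We have not estimated their constants, which may grow rapidly with $N$ and as a network approaches one with a synchrony pattern. We have also not computed the minimizers of (P). At strong coupling, the criterion remains open for PRCs with degenerate zeros outside class (A), and for PRCs with more than two zeros and several slowest arcs.

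\appendices
\section{Removing the Coupling by Biphasic Pulse Trains}
\label{appd:decouple}
We prove Lemma \ref{lem:decouple}. On an arc between consecutive zeros, with rates $\kappa_\pm'$ and $\ell'=1/\kappa_+'+1/\kappa_-'$, use the coordinate $\tau\in\R$ given by $d\tau=d\vartheta/Z(\vartheta)$. Then $g_q$ is translation by $q$. Put $\rho(\tau)=1/|Z|$. The derivative $(\log\rho)_\tau=-Z'$ converges exponentially to $\pm\kappa'_\pm$ as $\tau\to\pm\infty$. Hence there are $c_\pm>0$ with
\begin{equation}
\label{eq:rho}
\rho(\tau)\sim c_\pm e^{\pm\kappa_\pm'\tau}\quad(\tau\to\pm\infty),\qquad\text{and also}\quad\frac1{g_q'}=\frac{\rho(\tau+q)}{\rho(\tau)}.
\end{equation}
In particular, $\rho$ is bounded above and below by multiples of $e^{\kappa_+'\tau}+e^{-\kappa_-'\tau}$.

For $\sigma\geq0$ define a field on $\T^N$ and a positive function on $\T$ by
\[
X_\sigma=e^{-\sigma}\big(F^{\sigma/\kappa_+}+F^{-\sigma/\kappa_-}\big),\qquad
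w_\sigma=e^{-\sigma}\Big(\frac1{g'_{\sigma/\kappa_+}}+\frac1{g'_{-\sigma/\kappa_-}}\Big).
\]
Let $X^s$ and $w^s$ be their means over $\sigma\in[s,2s]$. By \eqref{eq:Fq} and Lemma \ref{lem:rules}, $c(X^s)\leq2e^{-s}$ in the identity chart. Let $J$ be the union of the slowest open arcs. It consists of both arcs in class (B) and of one arc in class (C).

\emph{Step 1: the slowest arcs.} By \eqref{eq:rho}, $w_\sigma$ lies between two positive constants on $J$, uniformly in $\sigma$. As $\sigma\to\infty$, it converges locally uniformly on $J$ to
\[
w=\big(c_+e^{\kappa_+\tau}+c_-e^{-\kappa_-\tau}\big)/\rho(\tau).
\]
For $\theta\in J^N$ we have $g_q\theta\to a_\pm\one$ as $q\to\pm\infty$. By \eqref{eq:norm},
\begin{equation}
\label{eq:lim}
X^s_j(\theta)\to\Omega_jw(\theta_j)\quad\text{locally uniformly on }J^N.
\end{equation}

\emph{Step 2: the other arcs.} On an arc with $\ell'<\ell$, \eqref{eq:rho} gives
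\[
\int\frac{d\vartheta}{w_\sigma}\leq Ce^\sigma\int_\R\frac{d\tau}{e^{\kappa_+'(\tau+\sigma/\kappa_+)}+e^{-\kappa_-'(\tau-\sigma/\kappa_-)}}=C'e^{\sigma(1-\ell/\ell')}.
\]
For the equality, shift $\tau$ to the point where the two exponents agree; their common value there is $\sigma\ell/\ell'$. By Jensen's inequality,
\begin{equation}
\label{eq:fast}
\int_{\T\setminus J}\frac{d\vartheta}{w^s}\to0\quad\text{as }s\to\infty.
\end{equation}

\emph{Step 3: all neurons advance.} We claim that there is $c_1>0$ such that, for large $s$,
\begin{equation}
\label{eq:fwd}
c_1\,w^s(\theta_j)\leq X_j^s(\theta)\leq\max|F|\;w^s(\theta_j)\quad\text{on all of }\T^N.
\end{equation}
The upper bound is clear.

In class (B), $F_j$ has a positive lower bound near the $2^N$ states where $Z$ vanishes in every coordinate. Under the flow $g_q$, each coordinate spends a bounded time outside a fixed neighborhood of the zeros. So for each $\theta$, the lower bound holds at $g_q\theta$ for all $q$ outside a set of uniformly bounded measure. That set contributes $O(1/s)$ to $X^s_j$. Since $w_\sigma$ lies between positive constants on all of $\T$, \eqref{eq:fwd} follows.

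In class (C), $F_j$ has a positive lower bound whenever $\theta_j$ lies in a neighborhood $U$ of the zeros. Let $\theta_j$ not be a zero. By \eqref{eq:rho}, $X_{\sigma,j}/w_\sigma(\theta_j)$ is a weighted mean of $F_j$ at the two states $g_q\theta$ with $q=\sigma/\kappa_+$ and $q=-\sigma/\kappa_-$. The weights are proportional to $1/|Z(g_q\theta_j)|$. If both points $g_q\theta_j$ lie in $U$, we are done. If one lies outside $U$, the other is at $\tau$-distance $\sigma\ell$ from it. For large $\sigma$ the latter lies in $U$, and its share of the weight tends to $1$ uniformly. This gives \eqref{eq:fwd}, which extends to the zeros by continuity.

\emph{Step 4: the limiting motion.} Define the chart by $\varphi'=\nu/w$ on $J$ and $\varphi'=0$ elsewhere, with $\nu>0$ chosen so that $\int_\T\varphi'=2\pi$. Follow $X^s$ from any state for a time at most $R$. By \eqref{eq:fwd} and Step 1, each $\varphi(\theta_j)$ has speed bounded independently of $s$. Each neuron thus makes a bounded number of turns, always moving forward.

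Let $K\subset J$ be compact. By \eqref{eq:fwd} and \eqref{eq:fast}, the total time during which some neuron lies outside $K$ is at most
\[
C\int_{\T\setminus K}\frac{d\vartheta}{w^s}\leq C'|J\setminus K|+o(1),
\]
with $C$ and $C'$ independent of $K$ and $s$. At all other times, \eqref{eq:lim} shows that $\varphi(\theta_j)$ has speed $\nu\Omega_j+o(1)$. Let $s\to\infty$, and then let $K$ exhaust $J$. We obtain
\[
\varphi(e^{pX^s}\theta)\to\varphi(\theta)+p\nu\Omega\quad\text{uniformly in }\theta\in\T^N\text{ and }p\in[0,R].
\]
The flows $e^{pX^s}$ are realizable in the identity chart in time $2e^{-s}R$, and $\varphi$ is Lipschitz. Hence $c(\Omega)=0$ in the chart $\varphi$, and (i) follows from Lemma \ref{lem:rules}(ii).

\emph{Step 5: the new PRC.} On $\varphi(J)$ put
\[
\tilde Z=\varphi'Z=\pm\nu\big/\big(c_+e^{\kappa_+\tau}+c_-e^{-\kappa_-\tau}\big),
\]
and put $\tilde Z=0$ at the remaining one or two points. On each arc of $J$, the derivative $d\tilde Z/dx=(\log|\tilde Z|)_\tau$ decreases strictly in $\tau$ from $\kappa_-$ to $-\kappa_+$. Thus $\tilde Z$ is Lipschitz. Since $g_q$ preserves both $J$ and its complement, $\varphi\circ g_q=e^{q\tilde Z}\circ\varphi$.

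Apart from finitely many points, $\tilde Z'$ is positive on one arc $|x-x_0|<\alpha$ and negative on the complementary arc. Therefore
\[
\int_\T\tilde Z'(x)\big(\cos(x-x_0)-\cos\alpha\big)\,dx>0.
\]
As $\tilde Z'$ has mean zero, its first Fourier coefficient is nonzero. This proves (ii).

Finally, $w\to1$ at the ends of each arc of $J$. We also have $(\log w)_\tau=O(|Z|)$, because $Z'=\mp\kappa_\pm+O(|Z|)$ near $a_\pm$. So $d\log w/d\vartheta$ is bounded. In class (B), $w$ therefore extends to a positive Lipschitz function on $\T$, which proves (iii).

\section{Approximating Arbitrary Transformations}
\label{appd:maps}
We prove Theorem \ref{thm:maps}. A synchrony pattern gives a subtorus that is preserved by every $\Phi_I$ and by their uniform limits. If the coupling graph is not strongly connected, some nonempty proper set of neurons receives no edge from outside. Its final phases are then independent of the other initial phases, and this also passes to uniform limits. A suitable translation violates the first property and a suitable shear violates the second. So (ii) implies (i).

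Assume (i), and use the chart from the proof of Theorem \ref{thm:strong}. We know that $\partial_j$ and $e^{\pm\ii x_j}\partial_j$ lie in $\gC$ for all $j$. In this chart the drift is a Lipschitz field $W$ with $c(W)\leq1$. Let $A_j$ be the space of trigonometric polynomials $\alpha$, independent of $x_j$, for which $\alpha\partial_j\in\gC$. It contains the constants and is closed under complex conjugation. It is also closed under products, because
\begin{equation}
\label{eq:alg}
[\alpha\partial_j,e^{\pm\ii x_j}\partial_j]=\pm\ii\alpha e^{\pm\ii x_j}\partial_j,\qquad
[\alpha e^{\ii x_j}\partial_j,\beta e^{-\ii x_j}\partial_j]=-2\ii\alpha\beta\,\partial_j.
\end{equation}

Suppose that there is an edge from $l$ to $j$. For some $a\in\T$, the restriction of $W_j$ to $x_j=a$ has a nonzero Fourier coefficient $\hat W_k$ with $k_l\neq0$. Consider the maps
\[
G(x)_j=a+m_\lambda(x_j-b),\qquad G(x)_m=x_m+y_m\quad(m\neq j).
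\]
Average $\lambda G^*W$ over $b$ and $y$ with the nonnegative weight $1+\cos(k\cdot y+\chi)$. By Lemma \ref{lem:rules}, the average has cost at most $\lambda$. By \eqref{eq:mob}, it converges uniformly as $\lambda\to0$ to
\[
\tfrac12\Big(\hat W_0+{\rm Re}\big(\hat W_ke^{\ii(k\cdot x-\chi)}\big)\Big)\partial_j.
\]
Since $\partial_j\in\g$ and $\chi$ is arbitrary, $e^{\pm\ii k\cdot x}\in A_j$. Bracketing with $e^{\ii x_l}\partial_l$ gives $e^{\ii x_l}e^{\ii k\cdot x}\in A_j$, and hence $e^{\ii x_l}\in A_j$.

If $e^{\ii x_m}\in A_l$ and $e^{\ii x_l}\in A_j$, with $m\neq j$, then
\[
[e^{\ii x_m}\partial_l,e^{\ii x_l}\partial_j]=\ii e^{\ii x_m}e^{\ii x_l}\partial_j
\]
shows that $e^{\ii x_m}\in A_j$. By strong connectivity, $A_j$ contains every trigonometric polynomial that is independent of $x_j$.

For an integer $n\neq0$ and $l\neq j$, we have
\[
[e^{\ii nx_j}\partial_l,e^{\ii x_l}\partial_j]=\ii e^{\ii(nx_j+x_l)}(\partial_j-n\partial_l).
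\]
The $\partial_l$ term lies in $\gC$ by \eqref{eq:alg}, so the $\partial_j$ term does too. Bracketing the latter with $\alpha e^{-\ii x_l}\partial_j$, where $\alpha\in A_j$, gives $\alpha e^{\ii nx_j}\partial_j\in\gC$. Thus $\g$ contains all real trigonometric polynomial fields. By Lemma \ref{lem:rules}(i), it contains all Lipschitz fields.

A diffeomorphism as in (ii) is the time-one map of a smooth time-dependent field. It is therefore a uniform limit of finite compositions of flows of smooth fields. In the chart $\varphi$ these fields are Lipschitz, so their flows are realizable in time zero. Since $\varphi$ is a homeomorphism, (ii) follows.

\end{document}
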